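# A Critical Minibatch Size for the Subsampled Pólya–Gamma Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pólya–Gamma Gibbs sampler for logistic regression becomes cheap when its precision matrix is estimated from a random minibatch. The resulting chain is uniformly ergodic for every batch size. We ask where its stationary distribution lies when the batch size $m$ is fixed and the sample size $N$ grows, and find a phase transition. According to the sign of a Lyapunov exponent, the coefficients either stay bounded or grow to size $N$. For Gaussian designs with $p$ covariates and $m$ proportional to $p$, we locate the transition. With rare events, it occurs when a batch contains on average half an event per variable. With balanced classes we give the whole phase boundary in closed form. For a strong signal $\gamma$, the critical batch size is asymptotic to $9p\gamma^2/(8\pi\log\gamma)$.

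## 1 Introduction

Logistic regression with covariates $x_i\in\mathbb R^p$, responses $y_i\in\{0,1\}$ and a Gaussian prior has posterior

$$
\Pi(d\beta)\propto e^{-|\beta|^2/2\eta}\prod_{i=1}^N\frac{e^{y_ix_i'\beta}}{1+e^{x_i'\beta}}\,d\beta .
$$

The Gibbs sampler of Polson et al. [2013] spends most of its time forming a weighted Gram matrix of all $N$ covariates. Johndrow et al. [2016, (20a)–(20c)] proposed estimating this matrix from a uniformly random set $V$ of $m$ observations, redrawn at each step. With $\kappa=y-1/2$, their update is

$$
\omega_i\sim \mathrm{PG}(1,x_i'\beta_t)\ \ (i\in V),\qquad \beta_{t+1}\sim \mathrm{Normal}(S_VX'\kappa,\,S_V),\qquad S_V=\Big(\frac Nm\sum_{i\in V}\omega_ix_ix_i'+\frac I\eta\Big)^{-1}. \tag{1}
$$

Their theory controls the one-step error when $m$ is adapted to the state. Their experiments hold $m$ fixed, with $N$ in the millions, and the fitted coefficients grow as $m$ decreases. This raises a question: can a fixed batch be too small even to keep the coefficients bounded?

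It can, and there is a threshold. Far from the origin, a step of (1) multiplies $|\beta|$ by a random factor. Overlap between the two classes pushes this factor below one, while inverting a noisy matrix pushes it up. Theorem 2.2 shows that when the second effect wins, the stationary law sits at distance of order $N$ from the origin. Theorems 3.1 and 3.2 determine when this happens.

Perturbation bounds for approximate MCMC [Rudolf and Schweizer 2018; Rudolf et al. 2024] require a small one-step error. So does the analysis of (1) in the later version of the source paper [Johndrow et al. 2017]. In the opposite direction, Johndrow et al. [2020] show that subsampling generally cannot produce an accurate posterior cheaply. Neither line of work distinguishes a somewhat overdispersed stationary law from one that escapes to infinity. Perturbations that destroy recurrence appear in Roberts et al. [1998] and Medina-Aguayo et al. [2016]. Johndrow et al. [2019] show that rare events slow down the exact Pólya–Gamma sampler.

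Several of our tools have precedents. Deciding stability through the Lyapunov exponent of a homogeneous limit is the method of Cline and Pu [2004]. Gürbüzbalaban et al. [2021] use such exponents to study minibatch noise in stochastic gradient descent. The upward bias of an inverted sketch is studied by Dereziński et al. [2021]. Lemma B.1 is a leave-one-out computation in the manner of El Karoui et al. [2013]. Chandrasekher et al. [2021] reduce iterations with fresh Gaussian batches to deterministic low-dimensional maps.

To our knowledge, the transition in (1) and its location are new. The chain remains uniformly ergodic on both sides of it, so a convergence guarantee gives no warning of the failure.

## 2 Stability and Explosion

### 2.1 The sampler far from the origin

Let $(x_i,y_i)$ be independent copies of $(x,y)$, and fix $m\ge p$ and $\eta>0$. The logistic model need not be correct. Put
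$$c=\mathbb E[(2y-1)x].$$

**Assumption 2.1** (Design). Either $x=w$ or $x=(1,w)$, where $w$ has a continuous, strictly positive density and $\mathbb E|w|^2<\infty$. There is $L$ such that $\mathbb P(|x'u|\le t)\le Lt$ for all unit vectors $u$ and all $t>0$. Finally, $c\ne0$.

The conditions on $x$ hold for every log-concave $w$ with full support.

When $|\psi|$ is large, a $\mathrm{PG}(1,\psi)$ variable is close to $1/(2|\psi|)$. This suggests comparing (1) with the chain

$$
b_{k+1}=A_k(b_k)^{-1}c,\qquad A_k(b)=\frac1m\sum_{i=1}^m\frac{x_{ki}x_{ki}'}{|x_{ki}'b|}, \tag{2}
$$

where the $x_{ki}$ are independent copies of $x$. This recursion is homogeneous of degree one. Define

$$
\chi^+=\lim_{k\to\infty}\frac1k\sup_{|b_0|=1}\mathbb E\log|b_k|,\qquad \chi^-=\lim_{k\to\infty}\frac1k\inf_{|b_0|=1}\mathbb E\log|b_k| .
$$

The limits exist by subadditivity and superadditivity. They do not depend on $N$ or $\eta$, and are unchanged by invertible linear transformations of the covariates.

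### 2.2 Main result

**Theorem 2.2** (Dichotomy). *Suppose Assumption 2.1 holds. For each $N$, the chain (1) is uniformly ergodic. For almost every data sequence there are $C,s>0$ such that the following holds for all large $N$, all starting points, all $t\ge C\log N$ and all $1\le r\le N$.*

1. *(Stability.) If $\chi^+<0$, then $\mathbb P(|\beta_t|\ge r)\le Cr^{-s}$.*
2. *(Explosion.) If $\chi^->0$, then $\mathbb P(|\beta_t|\le N/r)\le Cr^{-s}$.*

*The same bounds hold under the stationary law.*

**Remark 2.3** (Sharpness). Without an intercept, $\chi^+=\chi^-$, so only the case of a zero exponent is left undecided. The scale $N$ in part 2 is exact, since $S_V\preceq\eta I$ and $|X'\kappa|=O(N)$.

For example, when $p=1$ the exponent is $\log|c|-\mathbb E\log(m^{-1}\sum_{i\le m}|x_i|)$. As the true logistic coefficient grows, $|c|$ increases to $\mathbb E|x|$. By Jensen's inequality, every fixed batch size explodes for a strong enough signal, although the exact posterior is consistent.

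## 3 Case studies

We now take $w$ to be standard Gaussian and let $m,p\to\infty$ with $p/m\to\nu\in(0,1)$. Throughout, $Z$ is a standard normal variable with density $\varphi$.

### 3.1 Rare events

Let $x=(1,w)$ and $q=\mathbb P(y=1)>0$. Suppose that $q$ and $|\mathbb E[w\mid y=1]|$ do not vary with $p$, and that the latter is at most $\Gamma$. By Gaussian integration by parts, this bound holds in any logistic model whose slope vector has norm at most $\Gamma$.

**Theorem 3.1** (Half an event per variable). *For every $\delta>0$ there is $\epsilon_0=\epsilon_0(\delta,\Gamma)>0$ such that, if $\nu+q\le\epsilon_0$, every limit point $\chi$ of $\chi^+$ or $\chi^-$ satisfies*

$$|\chi-(\nu-2q)|\le\delta(\nu+q).$$

To leading order, the sampler explodes if $mq/p<1/2$ and is stable if $mq/p>1/2$. With 100 covariates and an event rate of $10^{-3}$, this rule asks for batches of 50,000. The number of events per batch decides the outcome even though (1) sees the labels only through the full-data statistic $X'\kappa$.

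### 3.2 Strong signals

Let $x=w$, and let $y$ follow a logistic model whose coefficient vector has norm $\gamma>0$. Then
$$|c|=g(\gamma):=\mathbb E[Z\tanh(\gamma Z/2)],$$
which increases from $0$ to $M=\sqrt{2/\pi}$. Define $\theta>0$, $\rho\in(0,1)$ and $\xi>0$ successively by

$$
\nu=\mathbb E\frac{\theta}{\theta+|Z|},\qquad \rho=\frac{\theta\{M-\theta(1-\nu)\}}{\nu},\qquad (1-\rho)\xi^2+(2-3\rho)\xi=\frac{\theta^2(1-2\nu+\nu\rho)}{\nu},
$$

and put

$$
h(\nu)=\frac{\nu\sqrt{\rho(\rho+\xi)}}{\theta(1+\xi)} .
$$

**Theorem 3.2** (Phase boundary). *Both $\chi^+$ and $\chi^-$ converge to $\log\{g(\gamma)/h(\nu)\}$. For every $\nu\in(0,1)$ we have $0<h(\nu)<M$, so $\gamma_*(\nu)=g^{-1}(h(\nu))$ is positive and finite. For large $m$, the sampler is stable if $\gamma<\gamma_*(\nu)$ and explodes if $\gamma>\gamma_*(\nu)$. Moreover, $\gamma_*(\nu)\to0$ as $\nu\to1$, and*

$$
\gamma_*(\nu)^2\sim\frac{4\pi}{9}\,\frac{\log(1/\nu)}{\nu}\qquad(\nu\to0).
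$$

For instance, $m\approx5p$ gives $\gamma_*\approx3.9$. Inverting the last display, the critical batch size for large $\gamma$ is

$$
m_*\sim\frac{9}{8\pi}\,\frac{p\gamma^2}{\log\gamma}.
$$

The explosion is not caused by separation within batches. Let $U$ be the product of $2y-1$ and the standardized true linear predictor, with $Z$ independent of $U$. Candès and Sur [2020] show that the maximum likelihood estimate from $m$ observations exists with probability tending to one if $\nu<\min_t\mathbb E(tU-Z)_+^2$. This minimum is at least $\mathbb P(U<0)/2$, which is of order $1/\gamma$. So for $p\gamma\ll m\ll p\gamma^2/\log\gamma$, a single batch yields a finite estimate, while the sampler that uses all the data explodes.

### 3.3 Polynomial sample sizes

The preceding results let $N$ grow before $m$. The instability is already present when $N$ is only slightly larger than $m^2$.

**Proposition 3.3.** *Suppose that $\gamma>\gamma_*(\nu)$ in Section 3.2, or that $2q\le(1-\delta)\nu$ in Section 3.1 with $\nu$ small enough in terms of $\delta>0$ and $\Gamma$. Let $N,m,p\to\infty$ together, and start (1) at a deterministic point with $|\beta_0|\to\infty$ and $m^2|\beta_0|/N\to0$. There is $\lambda>1$ such that, for every sufficiently large fixed $k$,*
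$$\mathbb P(|\beta_k|\ge\lambda^k|\beta_0|)\to1,$$
*where the probability is over the data and the sampler.*

## 4 Discussion

The trade-off between speed and accuracy in approximate MCMC is usually pictured as gradual. For (1), the error in the coefficients jumps from bounded to order $N$ at a critical batch size. That size depends on the overlap between the classes and can be arbitrarily large compared with $p$.

The results have three limitations. Stability means that the stationary laws are tight, which does not make them close to the posterior. The constants in Theorem 2.2 depend on $m$ and $p$, and we have not excluded a long initial stay near the origin when these are large. The dichotomy holds for general designs, but the explicit thresholds use Gaussian covariates.

## A Proof of Theorem 2.2 and Remark 2.3

Throughout the appendices, $C$ is a finite constant that may change from line to line.

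### A.1 Preparatory results

The law $\mathrm{PG}(1,\psi)$ is the law $\mathrm{PG}(1,0)$, which has support $[0,\infty)$, tilted by $e^{-\psi^2\omega/2}$. Its Laplace transform is $\cosh(\psi/2)/\cosh\sqrt{\psi^2/4+t/2}$ [Polson et al. 2013]. Hence

$$
\mathbb E\omega\le\min(1,|\psi|^{-1}),\qquad \mathbb E\omega^{-1}\le4|\psi|+8,\qquad \inf_\psi\mathbb P(\omega\le\delta)>0\quad(\delta>0), \tag{3}
$$

and $2|\psi|\omega\to1$ in probability as $|\psi|\to\infty$. For the second bound, integrate the transform over $t$. With $a=|\psi|/2$, this gives $\int_a^\infty4u\cosh a/\cosh u\,du\le8(a+1)$.

Write $c_N=2X'\kappa/N$ and $\hat A=m^{-1}\sum_V\omega_ix_ix_i'$. One step of (1) is

$$
\beta_1=\mu+S_V^{1/2}G,\qquad \mu=\Big(2\hat A+\frac{2I}{N\eta}\Big)^{-1}c_N, \tag{4}
$$

with $G$ standard Gaussian and $S_V\preceq\eta I$.

Fix a data sequence for which the following almost sure statements hold. The empirical law converges weakly, and $c_N\to c$. The strong law holds for the finitely many U-statistics used below. For large $N$, the empirical measure of every slab is within $N^{-1/4}$ of its probability; this follows from the Vapnik–Chervonenkis inequality.

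Put $[\beta]=\min\{\max(|\beta|,1),N\}$.

**Lemma A.1** (Moments). *For $|b_0|=1$, $\mathbb E|b_1|^{\pm1/8}$ is bounded by a fixed polynomial in $m$, $L$, $\mathbb E|x|^2$ and $|c|^{\pm1}$. For large $N$ and all $\beta_0$, $\mathbb E([\beta_1]/[\beta_0])^{\pm1/8}\le C$.*

*Proof.* Assumption 2.1 gives $\mathbb E|x'u|^{-1/2}\le1+L$ for unit $u$. Let $T=\operatorname{tr}(X_V'X_V)^{-1}$. Keeping only $p$ rows of $X_V$ increases $T$, and makes it the sum of the inverse squared distances from each row to the span of the others. So $\mathbb ET^{1/4}\le p(1+L)$ for an independent batch. For any positive weights,

$$
\|\hat A^{-1}\|\le mT\sum_V\omega_i^{-1},\qquad \|\hat A\|\le\sum_V\omega_i|x_i|^2. \tag{5}
$$

Taking $\omega_i=1/|x_i'b_0|$ and applying Cauchy–Schwarz proves the first claim.

For the sampler, (3)–(5) bound $\mathbb E|\mu|^{1/8}$ by $C(1+|\beta_0|)^{1/8}$ times the average over $V$ of $\{T\sum_V(1+|x_i|)\}^{1/8}$. This average is a U-statistic with integrable kernel, which settles the positive moment.

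For the negative moment, use $|\mu|\le(1+|\beta_1|)(1+\sqrt\eta|G|)$. By (3)–(5) and Cauchy–Schwarz,

$$
\mathbb E(1+|\beta_1|)^{-1/8}\le CN^{-1/8}+C\Big\{\frac1N\sum_{i\le N}\min(1,|x_i'\beta_0|^{-1/4})\Big\}^{1/2}.
$$

The summand takes values in $[0,1]$ and its upper level sets are slabs. The average is therefore at most $C(1+|\beta_0|)^{-1/4}+N^{-1/4}$. ∎

**Lemma A.2** (Scaling limit). *Suppose that along a subsequence $r_N\to\infty$, $r_N/N\to\ell<\infty$ and $\beta_0/r_N\to b_0\ne0$. Then for each $k$, $\beta_k/r_N$ converges in law to $b_k$, where*
$$b_{j+1}=\{A_j(b_j)+2\ell I/\eta\}^{-1}c.$$

*Proof.* The batch converges in law to $m$ independent copies of $x$, and $x'b_0\ne0$ almost surely. Jointly with the batch, $2r_N\omega_i$ therefore converges to $1/|x_i'b_0|$. Dividing (4) by $r_N$ proves the case $k=1$. This holds for every such sequence of starting points, and $b_1\neq0$, so induction gives the rest. ∎

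**Lemma A.3** (Accessibility). *For each $\delta\in(0,1)$, both $\mathbb P(|\beta_1|\ge1/\delta)$ and $\mathbb P(|\beta_3|\le\delta N)$ are bounded away from zero, uniformly in $\beta_0$ and in large $N$.*

*Proof.* By (3), with probability bounded below the batch has bounded covariates and all its weights are as small as we wish. Then $|\mu|$ is large, which gives the first claim.

For the second, $|\beta_1|\le CN$ with probability at least $1/2$. So it suffices to show that $\liminf\mathbb P(|\beta_2|\le\delta N)>0$ whenever $\beta_0/N\to b$ along a subsequence. If $b=0$, this follows from Lemma A.1. Otherwise apply Lemma A.2 with $r_N=N$. It remains to show that $\mathbb P(|b_2|<\delta)>0$.

If $x=w$, take $p$ of the covariates near $K$ times the coordinate vectors. The least eigenvalue of $A(b)$ is then at least $K/C$. If $x=(1,w)$ and $b$ has a nonzero slope, do the same with $p-1$ covariates, and take one more bounded covariate with $|x'b|\le1/K$. In both cases, the next state is arbitrarily small with positive probability.

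If $b$ has zero slope, then $b_1$ almost surely has a nonzero slope. Otherwise $(1+2|b|/\eta,\bar w)$ would be parallel to $c$, where the batch mean $\bar w$ has a density. So the preceding argument always applies at the second step. ∎

### A.2 Proof of the theorem

Fix $N$. By (3), all weights in the batch are at most $1$ with probability bounded below. On this event $\mu$, $S_V$ and $S_V^{-1}$ are bounded uniformly in $\beta_0$. This gives a minorization on the whole space, and hence uniform ergodicity.

In case 1 put $Y_t=[\beta_t]$ and $\varsigma=1$. In case 2 put $Y_t=N/[\beta_t]$ and $\varsigma=-1$. Choose $k\ge3$ with $\sup_{|b_0|=1}\mathbb E[\varsigma\log|b_k|]<0$. Lemma A.1 bounds $\mathbb E|b_k|^{\pm1/8}$ uniformly. A second-order expansion in $s$ then gives $s\in(0,1/8)$ and $\lambda<1$ with
$$\sup_{|b_0|=1}\mathbb E|b_k|^{\varsigma s}<\lambda.$$

We claim that there is $R>1$ such that

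$$
\mathbb EY_k^s\le\lambda Y_0^s\qquad\text{whenever }R\le Y_0\le N/R. \tag{6}
$$

If not, there are counterexamples with $|\beta_0|\to\infty$, $|\beta_0|/N\to0$ and convergent directions. By Lemma A.2, $Y_k/Y_0$ converges in law to $|b_k|^\varsigma$. Its $s$th powers are uniformly integrable by Lemma A.1, which contradicts the choice of $\lambda$.

Let $U_t=\min(Y_t,N/R)^s$. If $Y_0<R$, Lemma A.1 gives $\mathbb EU_k\le C$. If $Y_0>N/R$, then $U_k\le U_0$ always, and $U_k\le2^{-s}U_0$ with probability bounded below, by Lemma A.3. Together with (6), this gives
$$\mathbb EU_k\le\lambda'U_0+C$$
for every starting point, with $\lambda'<1$ independent of large $N$.

Since $U_t\le N^s$, iteration gives $\mathbb EY_t^s\le R^s\,\mathbb EU_t\le C$ for $t\ge C\log N$. Markov's inequality gives both bounds. Starting from the stationary law gives the last assertion. ∎

### A.3 Proof of Remark 2.3

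Let $x=w$ have density $f$, and let $u$ be a unit vector. Then $A(u)$ is an average of $m$ independent copies of $zz'$, where $z=x/|x'u|^{1/2}$. The density of $z$ is $2|z'u|^pf(|z'u|z)$, which is at least $|z'u|^p/C$ on the unit ball.

The laws of $z$ for any two directions therefore have overlap bounded below. So the chain $b_k/|b_k|$ satisfies a Doeblin condition. By Lemma A.1, the mean increment of $\log|b_k|$ is a bounded function of this direction. Hence $\mathbb E\log|b_k|$ varies by $O(1)$ over unit starting points, uniformly in $k$. ∎

## B The proportional limit

**Lemma B.1.** *Fix $d$ and $0\neq c\in\mathbb R^d$, and let $p/m\to\nu\in(0,1)$. For each $m$, let $(\zeta_i,\omega_i)_{i\le m}$ be i.i.d. in $\mathbb R^d\times(0,\infty)$, converging in law to $(\zeta,\omega)$ with $0<\omega<\infty$. Suppose the law of $\zeta_i$ does not depend on $m$, with $\mathbb E|\zeta|^4<\infty$ and $\mathbb E\zeta\zeta'\succ0$. Let $x_i=(\zeta_i,w_i)$, with $w_i$ independent standard Gaussian vectors in $\mathbb R^{p-d}$, and let $A=m^{-1}\sum\omega_ix_ix_i'$. Define $\theta$ by $\mathbb Ev=\nu$, where $v=\theta\omega/(1+\theta\omega)$, and put*

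$$
B=\frac{\mathbb E[v\zeta\zeta']}{\theta},\qquad a=B^{-1}c,\qquad H=\mathbb E[v(1-v)],\qquad J=\frac{\mathbb E[v^2(\zeta'a)^2]}{H}. \tag{7}
$$

*Write $A^{-1}(c,0)=(\hat a,\hat g)$. Then $\hat a\to a$ and $|\hat g|^2\to J$ in probability. Moreover, $\|A^{-1}\|\le C$ and $|\hat a|\ge1/C$ with probability $1-O(1/m)$.*

*Proof.* Let $\Xi$ and $W$ have rows $\zeta_i'$ and $w_i'$, and let $\Omega=\operatorname{diag}(\omega_i)$. Put
$$D=W'\Omega W,\qquad F=D^{-1}W'\Omega,\qquad K=\Omega(I-WF),\qquad S=\Xi'K\Xi/m.$$
Block inversion gives $\hat a=S^{-1}c$ and $\hat g=-F\Xi\hat a$.

*Part (a): norm bounds.* Let $\mathcal I=\{i:\omega_i>\delta\}$ and $\mathcal J=\{i:\omega_i>1/\delta\}$, with $\delta$ small. By Chebyshev's inequality, with probability $1-O(1/m)$,
$$|\mathcal I|\ge(1+\nu)m/2,\qquad |\mathcal J|\le\nu m/2,\qquad mI/C\preceq\Xi_{\mathcal I}'\Xi_{\mathcal I}\preceq\Xi'\Xi\preceq CmI.$$
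An $n\times k$ standard Gaussian matrix with $n\geq k$ has all its singular values within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [Davidson and Szarek 2001]. So we may also assume that those of $W$, $W_{\mathcal I}$ and $W_{\mathcal J}$ are of order $\sqrt m$. In particular, $\|D^{-1}\|\le C/m$.

For $z\in\mathbb R^m$,
$$z'Kz=\min_g\sum_i\omega_i(z_i-w_i'g)^2.$$
Taking the shortest $g$ that interpolates $z$ on $\mathcal J$ shows that $\|K\|\le C$. Next, $|W_{\mathcal I}Fz|\le|z|+|Kz|/\delta$, so $\|F\|\le C/\sqrt m$.

Also, $z'Kz/\delta$ is at least the squared distance from $z_{\mathcal I}$ to the range of $W_{\mathcal I}$. For $z$ independent of $W$, this squared distance is $|z_{\mathcal I}|^2$ times a beta variable with mean $1-(p-d)/|\mathcal I|$ and variance $O(1/m)$. Polarizing over the columns of $\Xi$ gives $S\succeq I/C$ with probability $1-O(1/m)$. These bounds and block inversion prove the last assertion.

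*Part (b): diagonal entries.* Let $D_i=D-\omega_iw_iw_i'$, $t_1=\operatorname{tr}D^{-1}$ and $t_2=m\operatorname{tr}D^{-2}$. As above, $\max_i\|D_i^{-1}\|\le C/m$ with probability tending to one. Concentration of Gaussian quadratic forms and eigenvalue interlacing give, uniformly in $i$,
$$\theta_i:=w_i'D_i^{-1}w_i=t_1+o_P(1),\qquad m\,w_i'D_i^{-2}w_i=t_2+o_P(1).$$
We have $D^{-1}w_i=D_i^{-1}w_i/(1+\omega_i\theta_i)$. Expanding $\operatorname{tr}(D^{-1}D)$ and $\operatorname{tr}(D^{-2}D)$ therefore yields

$$
\frac{p-d}m=\frac1m\sum_i\frac{\omega_i\theta_i}{1+\omega_i\theta_i},\qquad t_1=\frac1m\sum_i\frac{\omega_i\{t_2+o_P(1)\}}{(1+\omega_i\theta_i)^2}.
$$

By monotonicity and the law of large numbers, the first identity forces $t_1\to\theta$. The second then gives $t_2\to\theta^2/H$. With $v_i=\theta\omega_i/(1+\theta\omega_i)$, it follows that, uniformly in $i$,
$$K_{ii}=v_i/\theta+o_P(1),\qquad m(F'F)_{ii}=v_i^2/H+o_P(1).$$

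*Part (c): off-diagonal entries.* Let $Q$ be $K$ or $mF'F$. Multiplying each $w_i$ by an independent sign $e_i$ preserves the joint law and multiplies $Q_{ij}$ by $e_ie_j$. Averaged over these signs, the squared norm of $m^{-1}\sum_{i\ne j}Q_{ij}\zeta_i\zeta_j'$ is at most
$$Cm^{-2}\sum_{i,j}Q_{ij}^2|\zeta_i|^2|\zeta_j|^2\le Cm^{-2}\|Q\|^2\sum_i|\zeta_i|^4=o_P(1).$$
Hence $S\to B$ and $\Xi'F'F\Xi\to\mathbb E[v^2\zeta\zeta']/H$. ∎

In the settings of Section 3, take $d=3$ if there is an intercept and $d=2$ otherwise. Rotate the Gaussian coordinates so that $c$ is supported on the first $d-1$ coordinates. By rotational invariance, we may replace each state of (2) by its first $d-1$ coordinates together with the norm of the rest.

Let $\zeta$ be the first $d$ coordinates of $x$. For $0\neq b\in\mathbb R^d$, evaluate (7) with $\omega=1/|\zeta'b|$, and define

$$
\Phi(b)=\Big(a_1,\dots,a_{d-1},\sqrt{a_d^2+J}\Big).
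$$

**Corollary B.2.** *For every $k\ge1$,*

$$
\inf_{|u|=1}\frac{\log|\Phi^k(u)|}k\le\liminf_m\chi^-\le\limsup_m\chi^+\le\sup_{|u|=1}\frac{\log|\Phi^k(u)|}k .
$$

*Proof.* Suppose the unit starting points converge to $u$. Lemma B.1 gives $b_1\to\Phi(u)$ in probability, and $|\log|b_1||\le C$ outside an event of probability $O(1/m)$. Since $L$ is bounded and $\mathbb E|x|^2=p$, Lemma A.1 gives $\mathbb E\log^2|b_1|=O(\log^2m)$. By Cauchy–Schwarz, $\mathbb E\log|b_1|\to\log|\Phi(u)|$.

This holds for every convergent sequence of starting points. So $\Phi$ is continuous, and by compactness the mean increments are uniformly bounded. Induction gives $\mathbb E\log|b_k|\to\log|\Phi^k(u)|$ uniformly in $u$. Subadditivity and superadditivity finish the proof. ∎

## C Proof of Theorem 3.1

Put $\epsilon=\nu+q$. In this appendix, $o(\cdot)$ and $O(\cdot)$ refer to $\epsilon\to0$ and are uniform in the state.

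Changing the sign of $c$ does not affect $|b_k|$, so take $c=(1-2q,c_2,0)$ with $|c_2|\le2\Gamma q$. Define
$$n(b)=\mathbb E|\zeta'b|,\qquad R(b)=c'b/n(b).$$
Here $n$ is a norm, and $|R|\le1$ by the definition of $c$. Since $c'\Phi(b)=c'B^{-1}c>0$, we may assume $R(b)\ge0$. We will show that every orbit is driven to $R\approx1-2q$, and then compute its growth there.

Normalize $n(b)=1$. Write $R=R(b)$ and
$$z=\zeta'b=\mu+\sigma Z,\qquad \tau=\mu/\sigma,\qquad P=\mathbb P(z<0).$$
Then $v=\theta/(\theta+|z|)$ and $B=\mathbb E[\zeta\zeta'/(\theta+|z|)]$.

### C.1 Preparatory estimates

Jensen's inequality gives $\theta\le\nu/(1-\nu)$, and direct calculation gives $b'Bb=1-\theta(1-\nu)$. Since $\mathbb E|z|=1$ and $|z|\le C|\zeta|$, we have $B\succeq I/C$ and $H\ge\theta/C$. The density of $z$ is bounded on $[-1/2,1/2]$. Hence $\nu\le C\theta\log(1/\theta)$, and so $\log(1/\theta)\le2\log(1/\nu)$ for small $\epsilon$.

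Suppose $\sigma\to0$, so that $|\mu|\to1$. On $[-1/2,1/2]$, the density of $z$ weighted by $\mathbb E[|\zeta|^2\mid z]$ is then at most $C|\tau|^3e^{-\tau^2/10}$. Splitting expectations at $|z|=1/2$ gives

$$
B\to I\qquad\text{if }\sigma\to0\text{ and }\log(1/\nu)=O(\tau^2). \tag{8}
$$

The same splitting gives $\mathbb E[v^2|\zeta|^2]=o(\theta)$ whenever $\sigma\to0$. If instead $\sigma$ stays bounded below, this expectation is $O(\theta)$, while $H\ge\theta\log(1/\theta)/C$. Passing to subsequences, we obtain in all cases

$$
\mathbb E[v^2|\zeta|^2]=o(H). \tag{9}
$$

Finally, when $\tau\to\infty$,

$$
R=(1-2q)\mu+o(q),\qquad e^{-\tau^2}\le1-\mu=2\,\mathbb Ez_-\le2\sigma P/\tau . \tag{10}
$$

### C.2 A one-step inequality

Write $a=\lambda b+f$ with $\lambda=R/b'Bb$. Then $f'Bb=0$ and $0\le\lambda\le1+2\nu$. With $\Delta^2=f'Bf$,

$$
c'a=\frac{R^2}{1-\theta(1-\nu)}+\Delta^2,\qquad n(a)^2\le(1+\theta)\,c'a. \tag{11}
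$$

The inequality is Cauchy–Schwarz with weight $\theta+|z|$. Since $c'a\le n(a)$, it gives $c'a\le1+\theta$. Using also $v|z|\le\theta$ and (9), we get

$$
|f|^2/C\le\Delta^2\le1+\theta-R^2,\qquad J\le C\theta+o(1)\Delta^2. \tag{12}
$$

Now $\zeta'\Phi(b)$ is Gaussian, with the same mean as $\zeta'a$ and with variance larger by $J$. If $Y$ is Gaussian and $t$ is its mean divided by its standard deviation, the derivative of $(\mathbb E|Y|)^2$ in the variance is at most $2(1+|t|)\varphi(t)$. Therefore
$$n(\Phi(b))^2\le n(a)^2+\Lambda J,\qquad \Lambda=\sup_{|t|\ge|\tilde\tau|}2(1+|t|)\varphi(t),$$
where $\tilde\tau$ is the value of $\tau$ at $\Phi(b)$. Since $c'\Phi(b)=c'a$,
$$R(\Phi(b))^2\ge\frac{(c'a)^2}{(1+\theta)c'a+\Lambda J}\ge\frac{c'a}{1+\theta}-\Lambda J .$$
Combining this with (11), (12) and $(1+\theta)\{1-\theta(1-\nu)\}\le1+\theta\nu$ yields

$$
R(\Phi(b))^2-R^2\ge\tfrac12\Delta^2-\theta(\nu+C\Lambda). \tag{13}
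$$

### C.3 Attraction

We claim that, for a large constant $C_0$ and small $\epsilon$,

$$
P\ge C_0\epsilon\quad\Longrightarrow\quad R(\Phi(b))^2\ge R^2+\theta\nu. \tag{14}
$$

For any nonzero vector $e$,
$$\Delta^2\ge\frac{(e'Bf)^2}{e'Be},\qquad Bf=c-\lambda\,\mathbb E\frac{\zeta z}{\theta+|z|}.$$

*Case 1: $P\ge C_0\sqrt\nu$.* Let $e$ be the intercept direction. Then $e'Be=\nu/\theta$, and
$$e'Bf\ge1-2q-\lambda(1-P)\ge P/2.$$
So $\Delta^2\ge C_0^2\theta/4$. Since $\Lambda$ is bounded, (13) gives (14).

*Case 2: $P<C_0\sqrt\nu$.* Since also $P\ge\nu$, we have $\tau\to\infty$ and $\tau^2\asymp\log(1/\nu)$. By (10), $R=1-O(\sqrt\nu)$. Then (12) gives $|\Phi(b)-b|=O(\nu^{1/4})$, so $\tilde\tau-\tau=o(1/\tau)$. It follows that $\Lambda\le C\tau^2P$ for small $\epsilon$, with $C$ independent of $C_0$.

Let $e$ be the unit vector with $\zeta'e=Z$. By (8), $e'Be\to1$. The density of $z$ increases on $[0,\theta]$, so Gaussian integration by parts gives

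$$
\mathbb E\frac{Zz}{\theta+|z|}=\sigma\,\mathbb E\frac{\theta}{(\theta+|z|)^2}\ge\frac{\varphi(\tau)}2\ge\frac{\tau P}2 .
$$

Since $\lambda\to1$ and $|c'e|\le2\Gamma q=o(\tau P)$, we obtain $\Delta^2\ge\tau^2P^2/5\ge C_0\epsilon\tau^2P/5$. As $\theta\le2\epsilon$ and $\nu\le P$, (13) again gives (14).

By (14), every orbit reaches $\{P<C_0\epsilon\}$ within a number of steps that is bounded for fixed $\nu$ and $q$. On that set, (10) gives $R=1-2q+o(\epsilon)$. Then (12) gives $\Lambda=o(1)$, and (13) gives $R(\Phi(b))\ge1-2q-o(\epsilon)$. Off that set, $R$ increases. So $R\ge1-2q-o(\epsilon)$ at all later times.

### C.4 Growth rate

Any normalized vector with $R\to1$ has $\tau\to\infty$, and hence $R\le1-2q+o(q)$ by (10). Also $R(a)\ge R(\Phi(b))$. So at all late times, $R(b)$ and $R(a)$ both equal $1-2q+o(\epsilon)$. By (11),

$$
\frac{R(b)}{1-\theta(1-\nu)}\le\frac{c'\Phi(b)}{c'b}\le\frac{(1+\theta)R(a)^2}{R(b)} .
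$$

Both bounds are $1+\theta-2q+o(\epsilon)$.

It remains to show that $\theta=\nu+o(\epsilon)$. This is immediate if $\nu\le\epsilon^2$. Otherwise (10) gives $e^{-\tau^2}=O(\epsilon)$, so $\log(1/\nu)=O(\tau^2)$. The intercept entry of (8) then gives $\nu/\theta\to1$.

At late times $c'b$ is comparable to $|b|$. Hence $k^{-1}\log|\Phi^k(u)|=\nu-2q+o(\epsilon)$ for large $k$, uniformly in unit $u$. Corollary B.2 completes the proof. ∎

## D Proof of Theorem 3.2

### D.1 The exponent

Here $\zeta$ is standard Gaussian in $\mathbb R^2$. For $|b|=1$, put $Z=\zeta'b$, so that $v=\theta/(\theta+|Z|)$ with $\theta$ as in Section 3.2. Direct calculation gives $\mathbb E[vZ^2]=\nu\rho$. Integration by parts applied to $Z/(\theta+|Z|)$ gives $\mathbb E[vZ^2]=\mathbb Ev^2$. Thus $0<\rho<1$ and $H=\nu(1-\rho)$. Since $v|Z|=\theta(1-v)$,

$$
j:=\frac{\mathbb E[v^2Z^2]}H=\frac{\theta^2(1-2\nu+\nu\rho)}{\nu(1-\rho)} .
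$$

The matrix $B$ has eigenvalue $\nu\rho/\theta$ along $b$, and $\nu/\theta$ orthogonally to $b$. Let $T$ be the squared cosine of the angle between $b$ and $c$, and let $\alpha=g(\gamma)\theta/(\nu\rho)$. From (7),

$$
\frac{c'\Phi(b)}{|c|}=\alpha\{T+\rho(1-T)\},\qquad |\Phi(b)|^2=\alpha^2\Big\{(1+j)T+\frac{\rho^2(1-T)}{1-\rho}\Big\}.
$$

So $T$ evolves under the map

$$
f(T)=\frac{\{T+\rho(1-T)\}^2}{(1+j)T+\rho^2(1-T)/(1-\rho)} .
$$

With $t=\rho(1-T)/T$, we have
$$\frac{f(T)}T=\frac{(1+t)^2}{1+j+\rho t/(1-\rho)}.$$
This equals $1$ exactly when $t=\xi$, and exceeds $1$ exactly when $t>\xi$. The unique fixed point is therefore $T_*=\rho/(\rho+\xi)$.

The function $Tf(T)$ is strictly increasing. Hence $T<f(T)<T_*^2/T$ for $0<T<T_*$, and the reverse inequalities hold for $T>T_*$. So $|\log(T/T_*)|$ strictly decreases away from $T_*$. Since $f$ is continuous and positive on $[0,1]$, its iterates converge uniformly to $T_*$.

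At $T_*$ the growth factor is $\alpha(1+\xi)\sqrt{T_*}=g(\gamma)/h(\nu)$. Corollary B.2 gives the stated limit.

### D.2 The boundary

Put $M_0=M-\theta(1-\nu)=\nu\rho/\theta$, so that

$$
h=M_0\,\frac{\sqrt{1+\xi/\rho}}{1+\xi}. \tag{15}
$$

If $\rho\ge1/2$, then $h\le M_0<M$. If $\rho<1/2$, the equation for $\xi$ gives $\xi\le2\theta^2(1-\nu)/\nu$. Then $\xi/\rho\le2\theta(1-\nu)/M_0$, so $h<M_0+\theta(1-\nu)=M$. Also $h\le\nu/\theta$, which tends to $0$ as $\nu\to1$.

As $\nu\to0$, we have $\nu\sim M\theta\log(1/\theta)$, $\rho\sim M\theta/\nu\to0$ and $\xi\sim\theta^2/(2\nu)$. Thus $\xi=o(\theta)$ and $\xi/\rho\sim\theta/(2M)$, and (15) gives $M-h\sim3\theta/4$. On the other hand, as $\gamma\to\infty$,

$$
M-g(\gamma)=M\int_0^\infty\frac{2ze^{-z^2/2}}{1+e^{\gamma z}}\,dz\sim\frac{M\pi^2}{6\gamma^2}.
$$

Equating the two gives $\gamma_*^2\sim2\pi^2M/(9\theta)\sim4\pi\log(1/\nu)/(9\nu)$. ∎

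## E Proof of Proposition 3.3

Put $r=|\beta_0|$. The first $k$ batches are disjoint with probability $1-O(m^2/N)$. Condition on disjoint index sets. Run an auxiliary chain in which these $km$ observations are omitted from $X'\kappa$. Each of its batches is then independent of its current state and of the modified vector $c_N$. That vector converges to $c$ in probability, since $m/N\to0$.

Pass to a subsequence along which the reduced form of $\beta_0/r$ converges to $u$. Apply Lemma B.1 at each step with weights $2r\omega_i$. If the reduced state divided by $r$ converges to $b$, these weights converge in law to $1/|\zeta'b|$, jointly with $\zeta$. The lemma also gives $\|S_V\|=O_P(r/N)$. So the prior and the Gaussian noise in (4) are negligible. By induction, $|\beta_k|/r\to|\Phi^k(u)|$ for the auxiliary chain.

The omitted part of $X'\kappa$ has norm $O_P(m)$. Given the same state and weights, the two chains draw from Gaussian laws with covariance $S_V$, whose means differ by $O_P(m\sqrt{r/N})=o_P(1)$ in Mahalanobis distance. They can therefore be coupled to agree for $k$ steps with probability tending to one.

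Under either hypothesis, Appendices C and D give $\lambda>1$ such that $\inf_{|u|=1}|\Phi^k(u)|>\lambda^k$ for all large $k$. ∎
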